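# Agnostic Network Completion: The Minimax Rate for Survey Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of predicting the unobserved part of an arbitrary $n$-vertex network from the ego networks of $m\le n/2$ uniformly random vertices. The goal is to predict nearly as well as the best graph in a given class, which need not contain the network. Suppose the class has at most $e^d$ graphs, where $d\ge1$, and one of them is wrong on at most a known fraction $L$ of the vertex pairs. We show that the minimax expected excess error, for the hardest such class, is within universal constant factors of

$$\min\left\{1,\ \frac{d}{m^2}+L^{1/4}\left(\frac{d}{m^2}\right)^{3/4}+\sqrt{\frac{Ld}{mn}}\right\}.$$

In particular, once $m^4\ge dn^2/L$, surveys attain the classical rate for $mn$ independent vertex pairs. The upper bound follows from an oracle inequality for arbitrary priors, and its algorithm is not computationally efficient. We also determine the minimax rate for competing with all graphs having $k\ge4$ blocks.

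## 1 Introduction

Network data are often collected by asking a random sample of individuals to list their contacts. Surveying $m$ of $n$ vertices in this way reveals about $mn$ vertex pairs. These pairs are far from independent, since they all meet the same $m$ vertices. The network completion task is to predict the remaining pairs, and the basic statistical question is how much the observed pairs are worth for this purpose.

Hanneke and Xing (2009) studied this question without assuming any generative model. Given a prior $p$ over graphs, they showed that with probability $1-\delta$, every graph $H$ consistent with the surveys is wrong on a fraction $O(m^{-2}\ln^2\frac{1}{\delta p(H)})$ of the pairs. They placed this rate between those for $m$ and for $mn$ independent pairs, and took the gap to the latter as a sign that a surveyed pair is less informative than an independent one. However, no simple graph is consistent with a real network, and their explicit bound is vacuous for a graph with $n$ or more observed mistakes.

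In this paper we determine the optimal rate when the class need not fit the network, which is known as the *agnostic* case. The rate is the one displayed in the abstract. For comparison, the classical rate for $N$ independent examples is $d/N+\sqrt{Ld/N}$ (Boucheron et al., 2005). Thus $m$ surveys are worth $m^2$ independent pairs when $L=0$, but they are worth more when the class fits less well. For fixed $d$ and $L>0$ they are worth $\min\{m^3,mn\}$ pairs. On a large network, excess error $\epsilon$ against the hardest class takes $\Theta(\sqrt d\,\epsilon^{-2/3})$ surveys, whereas the same guarantee takes $\Theta(d\,\epsilon^{-2})$ independent pairs.

Most later work on this sampling design assumes a low-rank or smooth model with conditionally independent edges, and estimates the edge probabilities (Wu et al., 2018; Chan & Li, 2023; Sun & Zhang, 2026). A bipartite form of the design is known as $\mathrm{PAC}_2$ learning (Kobayashi, 2015; Kuriyama & Takeuchi, 2015). The work there concerns qualitative learnability when the target belongs to the class; see Chernikov and Towsner (2025) and the comments of Malliaris (2025). Coregliano and Malliaris (2024) study a different design, which reveals only the subgraph induced by the sample. To our knowledge, neither the exponent $3/4$ nor the attainability of the $mn$-pair rate was previously known.

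There are two main obstacles. The first is that the surveyed vertices may be unrepresentative, and no method of *selecting* a graph from the class overcomes this: selection can incur excess error of order $1/m$ even with two graphs (Proposition 1). The remedy is to profit from the variation among vertices. Informally, suppose the edge density varies from vertex to vertex by a small amount $\sigma$ around $1/2$. The surveys then misjudge the overall density by about $\sigma/\sqrt m$. But we also see $m$ pairs at each unsurveyed vertex, and adapting our predictions to them gains about $\sigma^2\sqrt m$. The net loss is at most of order $m^{-3/2}$. Lemma 2 turns this cancellation into an inequality for arbitrary data.

The second obstacle is to obtain the right dependence on $d$ for a class with no structure. We treat the name of the best graph as advice, and remove the advice gradually. At each step, either the cancellation makes the predictor less dependent on the advice, or much of that dependence can be reproduced from shorter advice.

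Several ingredients are borrowed. Passing to a Bayesian problem by minimax duality and charging errors to mutual information follows Russo and Van Roy (2016) and Bubeck et al. (2015). Our use of the chain rule resembles correlation rounding (Raghavendra & Tan, 2012). Lemma 2 combines the perturbed-leader argument of Kalai and Vempala (2005) with Lindeberg's replacement method (see Chatterjee, 2006). Other forms of advance information in online learning are studied by Rakhlin and Sridharan (2013) and by Livni and Singla (2026). We also use Maurey's sampling argument and the progressive mixture rule (Catoni, 2004).

Section 2 fixes the notation. Section 3 states the main theorems and proves the upper and lower bounds. Section 4 treats block models, and Section 5 discusses the results. Two lemmas are proved in the appendices.

## 2 Notation

Throughout, $n\ge4$ and $1\le m\le n/2$. Let $\Gamma_n$ be the set of undirected graphs on a known set $V$ of $n$ vertices. The unknown network is $G\in\Gamma_n$. We write $Y(x,y)=1$ if $x$ and $y$ are adjacent in $G$, and $Y(x,y)=-1$ otherwise. A *survey* of $x$ reveals $Y(x,y)$ for every $y\ne x$.

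An algorithm $\mathcal A$, possibly randomized, sees the surveys of a uniformly random $m$-element set $S\subset V$ and outputs a graph. Let $\mathrm{err}(\mathcal A,G)$ be the expected fraction of the $\binom{n-m}{2}$ unobserved pairs on which the output differs from $G$. The algorithm thus receives no credit for pairs it has seen. If it copies those pairs, its expected fraction of mistakes over all pairs is also at most $\mathrm{err}(\mathcal A,G)$.

Let $\Delta(H,G)$ be the fraction of all pairs on which $H$ and $G$ differ. This equals the error of the algorithm that always outputs $H$. For a nonempty class $\mathcal H\subseteq\Gamma_n$, let $\Delta(\mathcal H,G)=\min_{H\in\mathcal H}\Delta(H,G)$. Define

$$R(d,L,m,n)=\max_{\mathcal H:\ \ln|\mathcal H|\le d}\ \ \inf_{\mathcal A}\ \ \max_{G:\ \Delta(\mathcal H,G)\le L}\ \big[\mathrm{err}(\mathcal A,G)-\Delta(\mathcal H,G)\big].$$

A *prior* is a function $p:\Gamma_n\to[0,1]$ with $\sum_H p(H)\le1$. The letters $C$ and $c$ denote positive universal constants, which may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also universal.

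We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy, both in nats. Besides the chain rule and data processing, we use three standard facts. First, for $\xi\in\{-1,1\}$, Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[\xi\mid W,\omega]-\mathbb E[\xi\mid W]\big)^2\le 2I(\omega;\xi\mid W).\tag{1}$$

Second, if $X_1,\dots,X_J$ are conditionally independent given $W$, then

$$I(W;X_1,\dots,X_J)\le\sum_{j}I(W;X_j).\tag{2}$$

Third, for all distributions $\pi,\nu$ and bounded functions $g$,

$$\ln\mathbb E_\pi e^{g}\ge\mathbb E_\nu\, g-\mathrm{KL}(\nu\|\pi).\tag{3}$$

## 3 Optimal Error Bounds for Learning From Survey Samples

Our main upper bound holds for every network and every prior.

**Theorem 1.** *For every prior $p$ and every $\tau\in(0,1]$, there is an algorithm $\mathcal A$ such that, for all $G,H\in\Gamma_n$ with $p(H)>0$,*

$$\mathrm{err}(\mathcal A,G)\le(1+\tau)\,\Delta(H,G)+C\left(\frac1{\tau^{1/3}m^2}+\frac1{\tau mn}\right)\ln\frac{e}{p(H)}.$$

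Optimizing $\tau$ gives a rate that cannot be improved.

**Theorem 2.** *For all $d\ge1$ and $L\in[0,1]$,*

$$R(d,L,m,n)\asymp\min\left\{1,\ \frac{d}{m^2}+L^{1/4}\left(\frac{d}{m^2}\right)^{3/4}+\sqrt{\frac{Ld}{mn}}\right\}.$$

*Proof of the upper bound in Theorem 2.* Apply Theorem 1 with $p$ uniform on $\mathcal H$, so that $\ln(e/p(H))\le2d$. Take

$$\tau=\min\left\{1,\ \max\left\{\left(\frac d{Lm^2}\right)^{3/4},\left(\frac d{Lmn}\right)^{1/2}\right\}\right\},$$

with $\tau=1$ if $L=0$. Each of $\tau L$, $d/(\tau^{1/3}m^2)$ and $d/(\tau mn)$ is then at most the sum of the three terms in the theorem. Also $R\le1$. □

We prove Theorem 1 in Sections 3.1 and 3.2, and the lower bound in Section 3.3.

### 3.1 Learning With Advice

In this subsection $G$ is random, with an arbitrary known distribution. All random variables take finitely many values, and we enlarge the probability space when auxiliary randomness is needed.

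Let $v_1,\dots,v_n$ be a uniformly random ordering of $V$, independent of $G$. Let $D_t$ consist of $v_1,\dots,v_t$ and their surveys, and let $U_t=V\setminus\{v_1,\dots,v_t\}$. We call $(v_{n-1},v_n)$ the *test pair*.

A random variable $\omega$ is *advice at time $t$* if, given $(Y,\omega,D_t)$, the remaining vertices are in uniformly random order. It is then advice at every later time as well. We measure its size by

$$\iota_t(\omega)=I(\omega;Y\mid D_t).$$

If $\kappa$ is a function of $\omega$, the chain rule gives $I(\omega;Y\mid D_t,\kappa)\le\iota_t(\omega)$ and

$$I(\omega;Y\mid D_t,\kappa)=I(\omega;D_{t+1}\mid D_t,\kappa)+I(\omega;Y\mid D_{t+1},\kappa).\tag{4}$$

In particular, $\iota_t(\omega)$ is nonincreasing in $t$.

A *predictor based on $(D_t,\omega)$* is a symmetric function $f$ from pairs of distinct vertices of $U_t$ to $[-1,1]$ that is determined by $(D_t,\omega)$. By restriction, it is also a predictor at later times. For random functions on pairs, put

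$$\langle f,g\rangle=\mathbb E\big[f(v_{n-1},v_n)\,g(v_{n-1},v_n)\big],\qquad\|f\|^2=\langle f,f\rangle.$$

Predicting an edge with probability $(1+f)/2$ has expected error

$$\mathrm{loss}(f)=\tfrac12\big(1-\langle Y,f\rangle\big).$$

A *state* at time $t$ consists of advice $\omega$, a function $\kappa$ of $\omega$, a predictor $f$ based on $(D_t,\omega)$, and a predictor $\bar f$ based on $(D_t,\kappa)$. We think of $\kappa$ as the short advice that we intend to keep. The *score* of the state at penalty $\lambda$ is

$$\Psi_\lambda(f,\bar f)=\langle Y,f\rangle-\lambda\|f-\bar f\|^2.$$

The first lemma uses only the pairs among the surveyed and test vertices. Part (b) shows that once the penalty reaches $1$, we can discard all advice except $\kappa$. The proof is in Appendix A.

**Lemma 1.** *Consider a state at time $t$ with $\iota_t(\omega)\le d$, and an integer $b\ge1$ with $t+b\le n-2$. There is a predictor $h$ based on $(D_{t+b},\kappa)$ such that*

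*(a)* $\|Y-h\|^2\le\|Y-f\|^2+4d/b^2$;

*(b)* $\langle Y,\operatorname{sign}h\rangle\ge\Psi_1(f,\bar f)-d/b^2$.

The second lemma concerns a sequence of rows, each of which must be predicted from the earlier rows and a sample of its own entries. For vectors indexed by an $N$-element set $X$, write $a\cdot a'=\frac1N\sum_{y\in X}a(y)a'(y)$ and $|a|^2=a\cdot a$.

**Lemma 2.** *There are universal constants $\gamma_0,C_0>0$ with the following property. Let $\pi$ be a finitely supported distribution on $[-2,2]^X$. Let $J\ge1$ be an integer, and let $u\in(0,1]$, $\lambda\in[0,2]$ and $\gamma\in(0,\gamma_0]$. There is a randomized rule which, for $Z_1,\dots,Z_J\in\{-1,1\}^X$, $j\le J$ and $y\in X$, computes a number $\psi_j(y)$ from*

- *the vectors $Z_1,\dots,Z_{j-1}$, and*
- *the entries of $Z_j$ on a random subset of $X\setminus\{y\}$ containing each element independently with probability $u$.*

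*The number $\psi_j(y)$ is a convex combination of values $\varphi(y)$ with $\varphi$ in the support of $\pi$. For all $Z_1,\dots,Z_J$ and all distributions $\nu$, with $\bar Z=\frac1J\sum_jZ_j$,*

$$\frac1J\sum_{j=1}^J\mathbb E\big[Z_j\cdot\psi_j-\lambda|\psi_j|^2\big]\ \ge\ \mathbb E_{\varphi\sim\nu}\Big[\bar Z\cdot\varphi-\Big(\lambda+C_0\big(\gamma^3+u\gamma+\tfrac\gamma J\big)\Big)|\varphi|^2\Big]-\frac{3\,\mathrm{KL}(\nu\|\pi)}{\gamma uNJ}.$$

The proof is in Appendix B. The usual analysis of exponential weights would give $\gamma$ in place of $\gamma^3+u\gamma+\gamma/J$. The improvement arises because the sampling noise in the current row also serves as the perturbation of the leader. That noise is removed when the full row becomes known, so its cost is paid once rather than $J$ times.

The third lemma is the central step. It raises the penalty by a constant factor at a small cost in score.

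**Lemma 3.** *Consider a state at time $t$ with $\iota_t(\omega)\le d$. Let $\lambda,\delta\in(0,1]$, and let $b\ge1$ be an integer with $t+4b\le n/2$. There is a state $(\omega',\kappa',f',\bar f')$ at time $t+4b$ such that*

$$\iota_{t+4b}(\omega')\le d,\qquad\iota_{t+4b}(\kappa')\le\iota_t(\kappa)+\delta d,$$

$$\Psi_{1.01\lambda}(f',\bar f')\ \ge\ \Psi_\lambda(f,\bar f)-C\left(\frac{d}{\delta\lambda^{1/3}b^2}+\frac{d}{\lambda bn}+e^{-b}\right).$$

*Proof of Lemma 3.* By (4), some $s\in\{t,\dots,t+b-1\}$ satisfies $I(\omega;D_{s+1}\mid D_s,\kappa)\le d/b$. Write $\mathcal B=(D_s,\kappa)$ and $N=n-s-1\ge n/2$. For $x\in U_s$, let $Y_x=(Y(x,y))_{y\in U_s\setminus\{x\}}$. Let $I_x$ be the mutual information between $\omega$ and $Y_x$ under their conditional law given the value of $\mathcal B$. The choice of $s$ says that, averaging over $\mathcal B$ and a uniform $x\in U_s$,

$$\mathbb E\,I_x\le d/b.\tag{5}$$

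Let $J=\lceil\lambda^{-2/3}\rceil$. For each $x\in U_s$, let $R_x$ consist of $J$ independent draws from the law of $Y_x$ given $(\mathcal B,\omega)$. We call these draws *replicas*. Given $(\mathcal B,\omega)$, the tuples $R_x$ are independent of each other, of $Y$ and of the ordering. By (2), conditionally on $\mathcal B$,

$$I(\omega;R_x)\le JI_x.\tag{6}$$

Define

$$F(x,y)=\mathbb E[f(x,y)\mid\mathcal B,R_x],\qquad Q=\|f-\bar f\|^2.$$

The function $F$ need not be symmetric. We distinguish two cases, according to how well the replicas determine $f$.

**Case 1: $\|f-F\|^2\ge Q/20$.** We keep $\omega$, $\kappa$ and $\bar f$, and change $f$.

Condition on $\mathcal B$ and fix $x$. Given $R_x$, draw $\omega_1,\omega_2$ independently from the conditional law of $\omega$ given $R_x$. Let $f_i$ be the predictor $f$ evaluated with advice $\omega_i$, and put

$$\varphi=\tfrac12\big(f_1(x,\cdot)+f_2(x,\cdot)\big)-\bar f(x,\cdot).$$

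Let $\pi$ be the law of $\varphi$, and let $\nu$ be its law given $R_x$. Each pair $(\omega_i,R_x)$ is distributed as $(\omega,R_x)$. By (2) and (6),

$$\mathbb E\,\mathrm{KL}(\nu\|\pi)=I(\varphi;R_x)\le I(\omega_1,\omega_2;R_x)\le2JI_x.$$

If $\bar Z$ is the mean of the replicas in $R_x$, we also have

$$\mathbb E[\bar Z\cdot\varphi]=\mathbb E\big[Y_x\cdot(f-\bar f)(x,\cdot)\big].$$

Averaging two independent draws halves the conditional variance given $R_x$, so

$$\mathbb E|\varphi|^2=\mathbb E|(f-\bar f)(x,\cdot)|^2-\tfrac12\,\mathbb E|(f-F)(x,\cdot)|^2.$$

The average of this last quantity over $\mathcal B$ and $x$ is at most $\frac{39}{40}Q$.

Apply Lemma 2 to the replicas in $R_x$, with $X=U_s\setminus\{x\}$, penalty $1.01\lambda$, and

$$u=b/N,\qquad\gamma=c\min\{\lambda^{1/3},\lambda/u\}.$$

For small enough $c$, we have $\gamma\le\gamma_0$ and $C_0(\gamma^3+u\gamma+\gamma/J)\le\lambda/100$. Average over $R_x$, $x$ and $\mathcal B$. Since $1.02\cdot\frac{39}{40}<1$, we obtain from (5) that

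$$\frac1J\sum_j\mathbb E\big[Z_j\cdot\psi_j-1.01\lambda|\psi_j|^2\big]\ \ge\ \langle Y,f-\bar f\rangle-\lambda Q-\frac{6d}{\gamma b^2}.\tag{7}$$

We now turn this rule into a predictor. To predict at $(x,y)$, choose $j$ uniformly from $\{1,\dots,J\}$. Use $(\mathcal B,\omega)$ to draw replicas $Z_1,\dots,Z_{j-1}$, and let the true row $Y_x$ play the role of $Z_j$. This leaves the joint law of $(Z_1,\dots,Z_j)$ unchanged.

To supply the sample of entries, draw $K\sim\mathrm{Binomial}(N-1,u)$ and use the entries of $Y_x$ at $v_{s+1},\dots,v_{s+K}$. Given that $(x,y)$ is the test pair, this set has exactly the distribution required by Lemma 2, independently of the rows. If $K\le3b$, these entries are contained in $D_{t+4b}$, and we set $f'(x,y)=\bar f(x,y)+\psi_j(y)$. This is a convex combination of values of $f$, so it lies in $[-1,1]$. If $K>3b$, we set $f'(x,y)=\bar f(x,y)$. This event has probability at most $3^{-3b}\,\mathbb E\,3^K\le(e^2/27)^b\le e^{-b}$.

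Adding $\langle Y,\bar f\rangle$ to both sides of (7) gives

$$\Psi_{1.01\lambda}(f',\bar f)\ge\Psi_\lambda(f,\bar f)-\frac{6d}{\gamma b^2}-Ce^{-b},$$

and

$$\frac{d}{\gamma b^2}\le C\left(\frac d{\lambda^{1/3}b^2}+\frac d{\lambda bn}\right).$$

Finally, average $f'$ over its auxiliary randomness and over the two orders of the pair. The score is concave in $f'$, so it does not decrease. The result is a predictor based on $(D_{t+4b},\omega)$.

**Case 2: $\|f-F\|^2<Q/20$.** We keep $f$, and improve $\bar f$ by enlarging $\kappa$.

Let $k=\lceil\delta b/J\rceil$. Draw $x_1,\dots,x_{k-1}$ independently and uniformly from $U_s$, and for each $i$ draw a fresh tuple $R^{(i)}$ of $J$ replicas of $Y_{x_i}$. These vertices are not surveyed. Let $T=(x_i,R^{(i)})_{i<k}$, and set $\kappa'=(\kappa,T)$ and $\omega'=(\omega,T)$.

Given $(D_s,\omega)$, the variable $T$ is independent of $Y$ and of the ordering. Hence $\omega'$ is advice at time $s$, and $\iota_s(\omega')=\iota_s(\omega)\le d$. By data processing, (2), (5) and (6),

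$$\iota_s(\kappa')-\iota_s(\kappa)=I(T;Y\mid\mathcal B)\le I(T;\omega\mid\mathcal B)\le(k-1)Jd/b\le\delta d.$$

We use the progressive mixture rule in the following form. Let $(x_i,z_i)$, $i\le k$, be independent copies of a pair $(x,z)$ with $|z|\le1$. Let $\pi$ be a distribution on $[-1,1]$-valued functions $\varphi$. Let $g_i$ be the mean of $\varphi$ under $\pi$ reweighted by $\exp(-\frac18\sum_{l<i}(\varphi(x_l)-z_l)^2)$, and let $g=\frac1k\sum_{i\le k}g_i$. Then $g$ uses only the first $k-1$ examples, and for every $\nu$,

$$\mathbb E(g(x)-z)^2\le\mathbb E_{\varphi\sim\nu}\,\mathbb E(\varphi(x)-z)^2+\frac{8\,\mathrm{KL}(\nu\|\pi)}k.\tag{8}$$

Indeed, $a\mapsto e^{-(a-z)^2/8}$ is concave on $[-1,1]$, so

$$\sum_{i\le k}(g_i(x_i)-z_i)^2\le-8\ln\mathbb E_{\varphi\sim\pi}\exp\Big(-\tfrac18\sum_{i\le k}(\varphi(x_i)-z_i)^2\Big).$$

Applying (3), taking expectations and using Jensen's inequality gives (8).

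Condition on $\mathcal B$, fix $y\in U_s$, and set $F(y,y)=0$. Let $z_i$ be the value of $F(x_i,y)$ computed from $R^{(i)}$. Given $\omega$, the pairs $(x_i,z_i)$ are independent copies of $(x,F(x,y))$ with $x$ uniform in $U_s$.

Let $\pi$ be the law of the function $\varphi=F(y,\cdot)$, and let $\nu$ be its law given $\omega$. This function is determined by $R_y$, so $\mathbb E\,\mathrm{KL}(\nu\|\pi)\le JI_y$ by (6). Let $g(\cdot,y)$ be the output of the mixture rule. It is determined by $(D_s,\kappa')$.

Apply (8) conditionally on $\omega$, and then average over $\omega$, $y$ and $\mathcal B$. The event $x=y$ contributes nothing to either squared error, and conditioning on its complement multiplies the last term by $(N+1)/N\le2$. Writing $F^{\top}(x,y)=F(y,x)$, we get

$$\|g-F\|^2\le\|F^{\top}-F\|^2+\frac{16Jd}{bk}\le4\|f-F\|^2+\frac{16J^2d}{\delta b^2}.$$

The second inequality uses $\|F^\top-f\|=\|F-f\|$, which holds because $f$ is symmetric. Therefore

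$$\|f-g\|^2\le2\|f-F\|^2+2\|g-F\|^2\le\frac Q2+\frac{32J^2d}{\delta b^2}.$$

The same bound holds with $\bar f'=(g+g^{\top})/2$ in place of $g$. Take $f'=f$. Since $\lambda J^2\le4\lambda^{-1/3}$,

$$\Psi_{1.01\lambda}(f',\bar f')\ge\Psi_\lambda(f,\bar f)-\frac{Cd}{\delta\lambda^{1/3}b^2}.\qquad\square$$

### 3.2 Removing the Advice

We now combine the lemmas. Each phase of the argument raises the penalty from a small value to $1$ and halves the size of the advice.

*Proof of Theorem 1.* Put $\varepsilon=\frac1{\tau^{1/3}m^2}+\frac1{\tau mn}$. We may assume that $\tau\ge m^{-6}$ and that $m$ exceeds a large universal constant, since otherwise the bound is trivial for large $C$.

For the purpose of computing its error, an algorithm is a finite list of edge probabilities, one for each possible sample and unobserved pair. The error is affine in this list, and there are finitely many pairs $(G,H)$. By the minimax theorem, it therefore suffices to prove the following. For every joint distribution of $(G,H)$ with $p(H)>0$ almost surely, there is a predictor $f$ based on $D_m$ alone with

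$$\mathrm{loss}(f)\le(1+\tau)\,\mathbb E\,\Delta(H,G)+Cd\varepsilon,\qquad\text{where } d=\mathbb E\ln\frac e{p(H)}\ge1.\tag{9}$$

An algorithm can form $D_m$ by ordering $S$ at random.

Begin at time $0$ with advice $\omega=H$, and let $f$ be the $\pm1$ adjacency function of $H$. Its loss is $L_1=\mathbb E\,\Delta(H,G)$. The size $\iota_0(\omega)$ is at most the entropy of $H$, which is at most $\mathbb E\ln(1/p(H))\le d$.

We run phases $\ell=1,\dots,\lceil4\log_2m\rceil$. Phase $\ell$ begins with advice of size at most $d_\ell=2^{1-\ell}d$ and a predictor $f$ of loss $L_\ell$. Its parameters, for $j\ge1$, are

$$\lambda_j=\frac{1.01^{j-1}\,\tau}{32\ell^2},\qquad b_j=\left\lfloor\frac m{20\ell^2j^2}\right\rfloor,\qquad\delta_j=\frac1{4j^2}.$$

Only $O(\ln m)$ indices $j$ have $\lambda_j\le1$. Since $m$ is large, each of them satisfies $b_j\ge m/(40\ell^2j^2)\ge\sqrt m$. The phase has three steps.

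1. Take $\kappa$ constant, and let $\bar f$ be the predictor $h$ given by Lemma 1 with $b=b_1$ (applied to the state with baseline $0$). Since $\|Y-f\|^2\le4L_\ell$, part (a) gives $\|f-\bar f\|^2\le16L_\ell+8d_\ell/b_1^2$. Hence
$$\Psi_{\lambda_1}(f,\bar f)\ge1-2\Big(1+\frac{\tau}{4\ell^2}\Big)L_\ell-\frac{d_\ell}{b_1^2}.$$

2. For $j=1,2,\dots$, as long as $\lambda_j\le1$, apply Lemma 3 with parameters $d_\ell,\lambda_j,\delta_j,b_j$. Afterwards the penalty exceeds $1$, and $\kappa$ has size at most $d_\ell\sum_j\delta_j\le d_\ell/2$.

3. Apply Lemma 1(b) with $b=b_1$, noting that $\Psi_1\ge\Psi_\lambda$ for $\lambda\ge1$. Begin the next phase with advice $\kappa$ and predictor $\operatorname{sign}h$.

The total number of surveys used is at most

$$\sum_\ell\frac m{20\ell^2}\Big(2+4\sum_j\frac1{j^2}\Big)\le m,$$

so the conditions on time in both lemmas hold. The score lost in step 2 is at most

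$$C\sum_{j:\lambda_j\le1}\left(\frac{d_\ell\,\ell^{5}j^6}{1.01^{j/3}\,\tau^{1/3}m^2}+\frac{d_\ell\,\ell^4j^2}{1.01^{j}\,\tau mn}+e^{-\sqrt m}\right).$$

The series $\sum_jj^6\,1.01^{-j/3}$ converges, and $d_\ell/b_1^2\le C\ell^4d_\ell\,\varepsilon$. Thus

$$L_{\ell+1}\le\Big(1+\frac\tau{4\ell^2}\Big)L_\ell+C\ell^5\,2^{-\ell}d\varepsilon+Ce^{-\sqrt m}\ln m.$$

Moreover, $\prod_\ell(1+\frac\tau{4\ell^2})\le e^{\tau/2}\le1+\tau$ and $d\varepsilon\ge m^{-2}$. So after the last phase, at some time $t\le m$, we have a predictor $f$ that satisfies the inequality in (9) and uses advice of size at most $d/m^4$.

It remains to discard this advice. Let $q_1$ and $q_0$ be the conditional means of $Y$ given $(D_t,\omega)$ and given $D_t$, respectively. Evaluating them at the test pair and using (1),

$$\langle Y,f\rangle\le\mathbb E|q_1|\le\mathbb E|q_0|+\frac{\sqrt{2d}}{m^2}=\langle Y,\operatorname{sign}q_0\rangle+\frac{\sqrt{2d}}{m^2}.$$

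Since $d\ge1$, the predictor $\operatorname{sign}q_0$ satisfies (9). □

### 3.3 A Matching Example

All three terms of the lower bound come from one family of random networks.

Let $k,w$ be positive integers with $2kw\le n$, and choose disjoint $w$-element sets $A_1,\dots,A_k,B_1,\dots,B_k$. Call each $A_i\times B_j$ a *cell*. Let $\mathcal H$ consist of the $2^{k^2}$ graphs that have no edges outside the cells and in which each cell is complete or empty. Put

$$P=k^2w^2\Big/\binom n2,\qquad\mu=\frac{wm}n.$$

The random network $G$ has no edges outside the cells, and its cells are generated independently, using parameters $\theta,\sigma\ge0$ with $\theta+2\sigma\le1$. For a cell $A\times B$, draw a uniform sign $\chi$. For each $v\in A\cup B$, draw an independent offset $\alpha_v$ with density $\sigma^{-1}\cos^2(\pi a/2\sigma)$ on $[-\sigma,\sigma]$. The offsets are drawn afresh for each cell, and are $0$ if $\sigma=0$. Given these variables, the entries $Y(x,y)$ in the cell are independent with means

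$$\theta\chi+\alpha_x+\alpha_y.$$

Let $H^*\in\mathcal H$ be the graph given by the signs. Then $\Delta(H^*,G)\le P$ always, and $\mathbb E\,\Delta(H^*,G)=P(1-\theta)/2$.

Let $\mathbb E'$ denote expectation conditional on the test pair lying in a cell. Write that cell as $A\times B$ and the pair as $x\in A$, $y\in B$. Let $\mathcal D$ consist of the surveys and the identity of the test pair. Every algorithm satisfies

$$\mathbb E\big[\mathrm{err}(\mathcal A,G)-\Delta(H^*,G)\big]\ge\frac P2\,(\theta-\eta),\qquad\eta=\mathbb E'\big|\mathbb E[Y(x,y)\mid\mathcal D]\big|.\tag{10}$$

**Lemma 4.** *There are universal constants $c_1,c_2,c_3>0$ such that $\eta\le\theta/2$ in each of the following cases:*

*(i) $\sigma=0$, $\theta=1$ and $w=\lceil n/(8m)\rceil$;*

*(ii) $\sigma=0$, $\theta=c_1/\sqrt{\mu w}$ and $\mu\ge1/4$;*

*(iii) $\sigma=c_2/\mu$, $\theta=c_3\sigma/\sqrt\mu$ and $\mu\ge1/4$.*

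*Proof of Lemma 4.* Only the observations in the cell $A\times B$ are relevant. Let $a=|S\cap A|$ and $a'=|S\cap B|$. Given the test pair, $S$ is uniform among the $m$-subsets of the other vertices. Hence

$$\mathbb E'a=\mathbb E'a'=\frac{(w-1)m}{n-2}\le\mu,\qquad\mathbb E'[aa']\le\mu^2.$$

Given $S$ and the test pair, the expectation of $|\mathbb E[\chi\mid\mathcal D]|$ is the total variation distance between the laws of the observations under $\chi=1$ and $\chi=-1$. We also use the fact that two random signs with means $r,r'\in[-\frac12,\frac12]$ have relative entropy $O((r-r')^2)$.

In case (i), the probability that $a+a'>0$ is at most $\frac n{4(n-2)}\le\frac12$. On the complementary event, $\mathbb E[Y(x,y)\mid\mathcal D]=0$.

In case (ii), at most $w(a+a')$ entries of the cell are observed. By Pinsker's inequality, $\eta=\theta\,\mathbb E'|\mathbb E[\chi\mid\mathcal D]|\le C\theta^2\sqrt{\mu w}$. This is at most $\theta/2$ for small $c_1$.

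For case (iii), we show that whenever $0<\sigma\le\frac18$ and $\theta\le\frac1{12}$,

$$\mathbb E'\big|\mathbb E[\chi\mid\mathcal D]\big|\le C\theta\Big(\frac{\sqrt\mu}\sigma+\mu\Big),\qquad\mathbb E'\big|\mathbb E[\alpha_x\mid\mathcal D]\big|\le C\sigma^2\sqrt\mu.\tag{11}$$

Revealing more information can only increase the left sides.

For the first bound, reveal $\alpha_v$ for unsurveyed $v$, and $\tilde\alpha_v=\alpha_v+\theta\chi$ for surveyed $v$. The square root of the offset density has a derivative of squared $L^2$ norm $\pi^2/(4\sigma^2)$. Changing $\chi$ therefore changes the law of each $\tilde\alpha_v$ by $O(\theta^2/\sigma^2)$ in squared Hellinger distance. It changes their joint law by $O(\sqrt{a+a'}\,\theta/\sigma)$ in total variation.

Given the revealed variables, an entry with exactly one surveyed endpoint has a law that does not depend on $\chi$. Each of the $aa'$ entries with two surveyed endpoints $v,v'$ has mean $\tilde\alpha_v+\tilde\alpha_{v'}-\theta\chi$. These entries add $O(\theta\sqrt{aa'})$ to the total variation distance. Taking expectations gives the first bound.

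For the second bound, reveal $\chi$ and all offsets except $\alpha_x$. Only $a'$ observed entries depend on $\alpha_x$. Comparing with their law when $\alpha_x=0$ shows that their mutual information with $\alpha_x$ is $O(a'\sigma^2)$. Since $\alpha_x$ is centered and bounded by $\sigma$, Pinsker's inequality bounds the expected absolute posterior mean by $O(\sigma^2\sqrt{a'})$. This proves (11), and the same bound holds for $\alpha_y$.

With the parameters of case (iii), (11) gives $\eta\le C(c_3+c_2/c_3)\theta$. Choose $c_3$ small, and then $c_2$ small relative to $c_3$. □

*Proof of the lower bound in Theorem 2.* Let $k=\min\{\lfloor\sqrt d\rfloor,m\}$, so that $\ln|\mathcal H|\le d$.

First use case (i). Either $w=1$ or $w\le n/(4m)$, so $2kw\le n$. Here $G=H^*$ and $P\ge k^2/(32m^2)$. By (10),

$$R(d,L,m,n)\ge P/4\ge c\min\{1,d/m^2\}.$$

This proves the theorem if $L\le d/m^2$, since the other two terms are then at most $d/m^2$.

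Now suppose $d/m^2<L\le1$, so that $\sqrt d/2\le k\le\sqrt d$. Take $w=\lfloor\sqrt L\,n/(2k)\rfloor$. The number being rounded exceeds $n/(2m)\ge1$. It follows that

$$2kw\le n,\qquad\frac L8\le P\le L,\qquad\frac14\le\mu\le m\sqrt{\frac Ld}.$$

Every possible $G$ has $\Delta(\mathcal H,G)\le L$. So (10) gives $R\ge L\theta/32$ in cases (ii) and (iii).

In case (ii), $\mu w=\mu^2n/m\le Lmn/d$, and hence $R\ge c\sqrt{Ld/(mn)}$. In case (iii), $\theta=c_2c_3\mu^{-3/2}$, and hence $R\ge cL^{1/4}(d/m^2)^{3/4}$. □

The same example shows that, on a large network, an optimal algorithm must predict with graphs outside the class.

**Proposition 1.** *For every $m$, and all $n$ sufficiently large in terms of $m$, there is a class $\mathcal H$ of two graphs such that every algorithm whose output lies in $\mathcal H$ has $\mathrm{err}(\mathcal A,G)-\Delta(\mathcal H,G)\ge c/m$ for some $G$.*

*Proof.* Take $k=1$, $w=\lfloor n/2\rfloor$, $\sigma=1/8$ and $\theta=c/m$. For small $c$, the first bound in (11) is at most $1/2$. The algorithm predicts a single sign on the whole cell. The correlation of that sign with $\alpha_x+\alpha_y$ is at most the expected absolute value of the average of $\alpha_x+\alpha_y$ over the unobserved pairs of the cell. This tends to $0$ as $n\to\infty$. The expected excess error is therefore at least $\frac P2(\frac\theta2-o(1))$, and $P\to\frac12$. □

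## 4 Competing with a Block Model

Hanneke and Xing (2009) also considered networks generated by a stochastic block model, with the groups of the surveyed vertices revealed. Here we use block structure only as a benchmark. The network is arbitrary and no group labels are observed.

Let $\mathcal H_k$ be the class of graphs whose vertices can be divided into at most $k$ groups so that adjacency depends only on the groups of the two endpoints.

**Theorem 3.** *For every integer $k\ge4$,*

$$\inf_{\mathcal A}\max_{G\in\Gamma_n}\big[\mathrm{err}(\mathcal A,G)-\Delta(\mathcal H_k,G)\big]\asymp\min\left\{1,\ \sqrt{\frac{\ln k}m}+\left(\frac km\right)^{3/2}+\frac k{\sqrt{mn}}\right\}.$$

*Proof of Theorem 3.* For the upper bound we may assume $k\le m$. Let

$$n'=\min\big\{n,\ \max\{2m+2,\ \lceil k^2/\ln k\rceil\}\big\}.$$

On $n'$ vertices, the logarithm of the number of $k$-block graphs is at most $d'=n'\ln k+k^2\le C(m\ln k+k^2)$.

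To predict an unobserved pair $\{x,y\}$, extend $S\cup\{x,y\}$ uniformly at random to a set $V'$ of $n'$ vertices. Run the algorithm of Theorem 2, with $L=1$, for the $k$-block graphs on $V'$. When the pair is uniformly random, $V'$ is a uniform subset of $V$. Given $V'$, the sample and the pair are distributed exactly as in the completion problem on $V'$.

Restricting a fixed $H$ and $G$ to $V'$ preserves $\Delta(H,G)$ in expectation. The excess error is therefore at most $R(d',1,m,n')$. The upper bound follows from Theorem 2, because

$$\frac{d'}{m^2}\le C\Big(\frac{\ln k}m+\frac{k^2}{m^2}\Big)\le C,\qquad\frac{d'}{mn'}\le\frac{2\ln k}m+\frac{k^2}{mn}.$$

For the lower bound, the classes used in Section 3.3 with $d=\lfloor(k-1)/2\rfloor^2$ and $L=1$ are contained in $\mathcal H_k$. This gives $c\min\{1,(k/m)^{3/2}+k/\sqrt{mn}\}$.

For the remaining term, let $r=\min\{m,\lfloor\log_2k\rfloor-1\}$. Choose disjoint sets $A,B_1,\dots,B_r$ with $|A|=\lfloor n/2\rfloor$ and $|B_j|=\lfloor n/(2r)\rfloor$. Use the sets $\{x\}\times B_j$, for $x\in A$, as cells. Give each cell an independent uniform sign $\chi$ and independent entries of mean $\theta\chi$, where $\theta=c\sqrt{r/m}$. Place no edges elsewhere.

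The graph of signs has at most $2^r+r+1\le k$ groups, and the cells cover a constant fraction of all pairs. The cell containing the test pair has at most $m/r$ observed entries in expectation. As in case (ii) of Lemma 4, $\eta\le C\theta^2\sqrt{m/r}\le\theta/2$. Now (10) gives excess error at least $c\sqrt{r/m}\ge c\min\{1,\sqrt{(\ln k)/m}\}$. □

If $G$ is in fact drawn from a $k$-group stochastic block model, the best prediction rule that knows the groups and edge probabilities belongs to $\mathcal H_k$. The upper bound then applies to the excess error over that rule. For comparison, the mean squared error of estimating the edge probabilities of a fully observed $m$-vertex block model is of order $(\ln k)/m+k^2/m^2$ (Gao et al., 2015). Thresholding an estimate of that accuracy gives the term $k/m$, where Theorem 3 has $(k/m)^{3/2}+k/\sqrt{mn}$.

## 5 Conclusions

The worth of a survey sample depends on how well the class fits the network. Comparing Theorem 2 with the classical rate $d/N+\sqrt{Ld/N}$, we find that $m$ surveys match

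$$N\asymp\min\left\{mn,\ m^2+m^3\sqrt{L/d}\right\}$$

independent pairs, in the worst case over classes. When some graph in the class is exactly right, $N\asymp m^2$. This confirms the suggestion of Hanneke and Xing (2009) that surveyed pairs are less informative than independent ones. When $L\ge dn^2/m^4$, however, $N\asymp mn$, and the dependence among the observed pairs costs only a constant factor. For fixed $d$ and $L>0$, surveying on the order of $\sqrt n$ vertices reaches this regime.

Our bounds concern expected error, and we have not determined the optimal dependence on a confidence parameter. The algorithm depends on $\tau$, or on a bound $L$. It is obtained by solving a finite game of exponential size, and the constants in its analysis are large. It would be useful to find efficient algorithms attaining these rates for natural classes.

## A Proof of Lemma 1

*Proof.* Let $h(x,y)=\mathbb E[Y(x,y)\mid D_{t+b},\kappa]$. Let $w_1,\dots,w_{b+2}$ be distinct vertices drawn uniformly from $U_t$, independently of $(Y,\omega)$ given $D_t$. List the $\binom{b+2}2\ge b^2/2$ pairs of indices in a fixed order.

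We have $I(\omega;Y\mid D_t,\kappa,w_1,\dots,w_{b+2})\le d$. By the chain rule, some fixed pair of indices $\{i,j\}$ satisfies

$$I\big(\omega;Y(w_i,w_j)\mid W\big)\le2d/b^2,$$

where $W$ consists of $D_t$, $\kappa$, the vertices $w_1,\dots,w_{b+2}$, and the entries of $Y$ on the pairs listed before $\{i,j\}$.

The remaining vertices are in uniformly random order. We may therefore take $(w_i,w_j)$ to be the test pair, and the other $w$'s to be $v_{t+1},\dots,v_{t+b}$. Every earlier pair then has a surveyed endpoint. So $W$ is determined by $(D_{t+b},\kappa)$ and the test pair.

Below, all functions are evaluated at the test pair. Let $q_0=\mathbb E[Y\mid W]$ and $q_1=\mathbb E[Y\mid W,\omega]$. By (1), $\mathbb E(q_1-q_0)^2\le4d/b^2$. Note that $q_0=\mathbb E[h\mid W]$, that $f$ is determined by $(W,\omega)$, and that $\bar f$ is determined by $W$. For part (a),

$$\|Y-h\|^2\le\mathbb E(Y-q_0)^2=\mathbb E(Y-q_1)^2+\mathbb E(q_1-q_0)^2\le\|Y-f\|^2+\frac{4d}{b^2}.$$

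For part (b), we have $\mathbb E[(q_1-q_0)\bar f]=0$, and so

$$\begin{aligned}\langle Y,\operatorname{sign}h\rangle=\mathbb E|h|\ \ge\ \mathbb E|q_0|\ \ge\ \mathbb E[q_0f]&=\langle Y,f\rangle-\mathbb E\big[(q_1-q_0)(f-\bar f)\big]\\&\ge\langle Y,f\rangle-\|f-\bar f\|^2-\tfrac14\,\mathbb E(q_1-q_0)^2.\qquad\square\end{aligned}$$

## B Proof of Lemma 2

*Proof.* Assume $\gamma\le1$, and put $\beta=3u\gamma/8$. For $a\in\{-1,0,1\}$, let $\xi^a$ have the distribution

$$\Pr(\xi^a=\pm1)=\frac{1\pm a}4,\qquad\Pr(\xi^a=\pm2)=\frac{1\mp a/8}4.$$

Its first three moments are $3a/8$, $5/2$ and $0$, so only the first of them depends on $a$. Let $B$ be an independent Bernoulli$(u)$ variable.

**An expansion in one coordinate.** Let $\varrho$ be a distribution on $[-2,2]$ with mean $\bar z$ and second moment $M$. For $a,a'\in\{-1,0,1\}$ and $r\in[0,3]$, define

$$\Phi_\varrho(a,a',r)=\mathbb E\ln\mathbb E_{z\sim\varrho}\exp\big(\gamma B\xi^az+\beta(a'z-rz^2)\big).$$

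We claim that, with $\zeta=C(\gamma^3+u\gamma)$ for a suitable universal $C$,

$$\Big|\Phi_\varrho(a,a',r)-\Phi_\varrho(0,0,0)-\beta\big((a+a')\bar z-rM\big)\Big|\le\beta\zeta M.\tag{12}$$

Let $\mathsf K(\theta)=\ln\mathbb E_\varrho e^{\theta z}$, and let $\varrho_\theta$ be $\varrho$ reweighted by $e^{\theta z}$ and normalized. Put $g(z)=\beta(a'z-rz^2)$. With $\Theta=\gamma B\xi^a$,

$$\Phi_\varrho(a,a',r)=\mathbb E\,\mathsf K(\Theta)+\mathbb E\ln\mathbb E_{\varrho_\Theta}e^{g}.$$

For $|\theta|\le2$, the density of $\varrho_\theta$ with respect to $\varrho$ is at most $e^8$. So $\varrho_\theta$ has second moment $O(M)$. Since $|z|\le2$, its fourth cumulant $\mathsf K''''(\theta)$ is also $O(M)$. Taylor's theorem and the moments of $\xi^a$ give

$$\mathbb E\,\mathsf K(\gamma B\xi^a)-\mathbb E\,\mathsf K(\gamma B\xi^0)=\beta a\bar z+O(u\gamma^4M).$$

Next, $|g(z)|\le7\beta|z|$, so $\ln\mathbb E_{\varrho_\theta}e^g=\mathbb E_{\varrho_\theta}g+O(\beta^2M)$. Also,

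$$\frac{d}{d\theta}\,\mathbb E_{\varrho_\theta}g=\mathrm{Cov}_{\varrho_\theta}(g,z)=O(\beta M),\qquad\mathbb E|\Theta|\le2u\gamma.$$

Hence $\mathbb E\ln\mathbb E_{\varrho_\Theta}e^g=\beta(a'\bar z-rM)+O(u\gamma\beta M)$. This proves (12). Choose $\gamma_0\le1$ so that $\zeta\le1/3$ whenever $\gamma\le\gamma_0$.

**The potential.** Since $\xi^0$ is symmetric and bounded, there is $\alpha=Cu\gamma^2$ such that

$$\mathbb E\,e^{\gamma B\xi^0z}\le e^{\alpha z^2}\qquad\text{for }|z|\le2.\tag{13}$$

For a family $w=(w_y)_{y\in X}$ of functions on $[-2,2]$, let

$$\Lambda(w)=\ln\mathbb E_{\varphi\sim\pi}\exp\sum_{y\in X}w_y(\varphi(y)).$$

For $0\le j\le J$, put

$$P_{j,y}(z)=-\alpha z^2+\beta\sum_{i\le j}\big(Z_i(y)z-(\lambda+3\zeta)z^2\big).$$

In round $j$, coordinate $y$ takes one of three forms, with randomness independent across coordinates:

$$\begin{aligned}\text{old:}\quad&w_y(z)=P_{j-1,y}(z)+\gamma B_y\,\xi_y^0\,z,\\\text{sampled:}\quad&w_y(z)=P_{j-1,y}(z)+\gamma B_y\,\xi_y^{Z_j(y)}z-\beta(\lambda+\zeta)z^2,\\\text{new:}\quad&w_y(z)=P_{j,y}(z)+\gamma B_y\,\xi_y^0\,z.\end{aligned}$$

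Condition on all coordinates other than $y$, whatever their forms. Let $\varrho$ be the law of $\varphi(y)$ when $\pi$ is reweighted by

$$\exp\Big(P_{j-1,y}(\varphi(y))+\sum_{y'\ne y}w_{y'}(\varphi(y'))\Big).$$

Up to a common additive constant, the conditional expectations of $\Lambda$ under the three forms are

$$\Phi_\varrho(0,0,0),\qquad\Phi_\varrho(Z_j(y),0,\lambda+\zeta),\qquad\Phi_\varrho(0,Z_j(y),\lambda+3\zeta).$$

Inequality (12) has two consequences.

- Changing $y$ from old to sampled increases the conditional expectation by at most $\beta(Z_j(y)\bar z-\lambda M)\le\beta(Z_j(y)\bar z-\lambda\bar z^2)$.
- Changing $y$ from sampled to new does not increase it. Indeed, $\Phi_\varrho(0,0,0)+\beta(Z_j(y)\bar z-(\lambda+2\zeta)M)$ is a lower bound for the sampled form and an upper bound for the new form.

**The rule.** Fix an order on $X$. Define $\psi_j(y)$ to be the mean $\bar z$ of $\varrho$ when the coordinates before $y$ are sampled and those after $y$ are old. This is a convex combination of values $\varphi(y)$. Computing it requires $Z_j(y')$ only for $y'\ne y$ with $B_{y'}=1$, so it uses only the permitted information.

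Let $\Lambda_j$ be the expected potential when all coordinates are new in round $j$. This is also the expected potential when all are old in round $j+1$, which defines $\Lambda_0$ as well. Change the coordinates from old to sampled in order, and then from sampled to new. The two consequences above give

$$\Lambda_j-\Lambda_{j-1}\le\beta N\,\mathbb E\big[Z_j\cdot\psi_j-\lambda|\psi_j|^2\big].\tag{14}$$

By Jensen's inequality, independence and (13), $\Lambda_0\le0$. By (3) and $\mathbb E\,\xi^0=0$,

$$\Lambda_J\ge\beta NJ\;\mathbb E_{\varphi\sim\nu}\Big[\bar Z\cdot\varphi-\Big(\lambda+3\zeta+\frac\alpha{\beta J}\Big)|\varphi|^2\Big]-\mathrm{KL}(\nu\|\pi).$$

Sum (14) over $j$ and divide by $\beta NJ$. Since $\alpha/\beta=O(\gamma)$ and $1/\beta\le3/(u\gamma)$, the lemma follows. □

## References

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

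Bubeck, S., Dekel, O., Koren, T., & Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *Conference on Learning Theory*.

Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.

Chan, A., & Li, T. (2023). Fitting low-rank models on egocentrically sampled partial networks. arXiv:2303.11230.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Annals of Probability*, 34.

Chernikov, A., & Towsner, H. (2025). Higher-arity PAC learning, VC dimension and packing lemma. arXiv:2510.02420.

Coregliano, L. N., & Malliaris, M. (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.

Gao, C., Lu, Y., & Zhou, H. H. (2015). Rate-optimal graphon estimation. *Annals of Statistics*, 43.

Hanneke, S., & Xing, E. P. (2009). Network completion and survey sampling. *12th International Conference on Artificial Intelligence and Statistics*.

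Kalai, A., & Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71.

Kobayashi, M. (2015). A generalization of the PAC learning in product probability spaces. *RIMS Kôkyûroku*, 1938.

Kuriyama, T., & Takeuchi, K. (2015). On the $\mathrm{PAC}_n$ learning. *RIMS Kôkyûroku*, 1938.

Livni, R., & Singla, S. (2026). Adversarial online classification with a preview. arXiv:2608.29503.

Malliaris, M. (2025). Remarks on a recent preprint of Chernikov and Towsner. arXiv:2510.19665.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *ACM-SIAM Symposium on Discrete Algorithms*.

Rakhlin, A., & Sridharan, K. (2013). Online learning with predictable sequences. *Conference on Learning Theory*.

Russo, D., & Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.

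Sun, G., & Zhang, W. (2026). Flexible imputation of incomplete network data. arXiv:2604.03171.

Wu, Y.-J., Levina, E., & Zhu, J. (2018). Link prediction for egocentrically sampled networks. arXiv:1803.04084.
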